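# Ellipsoids have the heaviest simplicial depth risk regions at low levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based Covariate-Conditional-Tail-Expectation averages a cost over the region where the depth of the risk factors is at most $\alpha$. For simplicial depth on the line, the probability of this region is the same for all continuous laws. In dimension $d\ge2$, we ask which uniform law on a convex body $K$ makes it largest as $\alpha\to0$. We show that the probability equals $(\Sigma(K)+o(1))\alpha^{1/d}$ for an explicit affine invariant $\Sigma(K)$. This invariant vanishes on polytopes, but it can be positive when the affine surface area is zero. Our main result is a sharp isoperimetric inequality: in every dimension $d\ge 2$, with no smoothness or symmetry assumption, $\Sigma$ is maximal exactly at ellipsoids. Hence the law of simplicial depth characterizes ellipsoids among convex bodies, and ellipsoids are asymptotically the hardest convex bodies to cover by independent random simplices.

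## 1. Introduction

The conditional tail expectation $\mathrm{CTE}_p$ of a continuous real random variable is its mean over the upper tail of probability $p$. For a vector $X\in\mathbb R^d$ of risk factors, a depth function $D$ supplies tails that favor no direction. Armaut, Diel and Laloë [1] used them to define, for a cost $Y$,
$$\mathrm{CCTE}_{D,\alpha}(Y,X):=\mathbb E[Y\mid D(X)\le\alpha].$$
In [2] they estimate this quantity as $\alpha\to0$. Their rates depend on the distribution function $F_{D(X)}$ near zero, and they identify the study of this function as the main obstacle to further examples. One of the depths they treat is Liu's simplicial depth [10],
$$SD(x):=\mathbb P\big(x\in\operatorname{conv}(X_0,\dots,X_d)\big),$$
where the $X_i$ are independent copies of $X$. For $d=1$ they find $F_{SD(X)}(\alpha)=1-\sqrt{1-2\alpha}$, whatever the density of $X$. In higher dimension the geometry matters, which raises the following question.

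*If $X$ is uniform on a convex body, which shape gives the largest probability to the simplicial risk regions of low level?*

For halfspace depth the answer is classical. The central regions are convex floating bodies (see Nagy, Schütt and Werner [14]). By a theorem of Schütt and Werner [18], the leading coefficient of the volume outside them is the affine surface area, which ellipsoids maximize at given volume. Huang, Slomka and Werner [7] obtained the same invariant for Ulam floating bodies, that is, for the zonoid regions of Koshevoy and Mosler [9]. Relative affine surface areas arise for the recent depth of Molchanov and Nagy [12]. All these coefficients are integrals of curvature.

For simplicial depth, the closest extremal result is the Blaschke–Groemer inequality [4], which says that ellipsoids minimize $\mathbb E[SD(X)]$. It does not control the lower tail. There are also exact planar formulas for $SD$ [8], and bounds relating random convex hulls to halfspace depth [6]. We know of no earlier extremal result for the lower tail of $SD(X)$.

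We find that the leading coefficient $\Sigma(K)$ is not an integral of curvature. Its integrand at a boundary point depends on the whole body, seen in perspective from that point. We prove that ellipsoids are nevertheless its only maximizers.

The proof bounds the integrand by a linear combination of univariate conditional tail expectations. For $d\le5$ the coefficients have constant sign, and Minkowski's inequality concludes. For $d\ge6$ they change sign, and we need a Minkowski inequality with a negative term (Lemma 6.3).

Section 2 fixes the notation, Section 3 states the results, and Section 4 gives examples. Section 5 concludes. The proofs are in Section 6, and Appendix A collects the computations for the ball.

## 2. Notations

Throughout, $d\ge2$ and $n:=d-1$. A convex body is a compact convex set with nonempty interior. We write $|K|$ for its volume, $h_K$ for its support function and $\sigma$ for the surface measure on $\partial K$. The Euclidean unit ball of $\mathbb R^d$ is $B$, and $\kappa_d:=|B|$. The letter $C$ denotes positive constants that may change from line to line.

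Almost every $z\in\partial K$ is regular, meaning that it has a unique outer unit normal $\nu(z)$. For such $z$ and $x\in\operatorname{int}K$, put
$$H_z(x):=\langle z-x,\nu(z)\rangle,\qquad U_z(x):=\frac{x-z}{H_z(x)} .$$
Thus $H_z$ is the distance to the tangent hyperplane, and $U_z$ is the perspective projection from $z$.

The mixed volume $V_1(K,L):=\frac1d\int_{\partial K}h_L(\nu)\,d\sigma$ is monotone in both arguments and Minkowski linear in $L$. We use Minkowski's inequality [16, Theorem 7.2.1],
$$V_1(K,L)\ge|K|^{n/d}|L|^{1/d},\tag{2.1}$$
in which equality holds only for homothetic bodies. We also use the general Brunn–Minkowski inequality [16, Section 7.4],
$$V_1(K+K',L)^{1/n}\ge V_1(K,L)^{1/n}+V_1(K',L)^{1/n}.\tag{2.2}$$

## 3. Simplicial risk regions for low levels

### 3.1. General setting

Let $X$ have a density $f$ that is continuous and positive on a convex body $K$ and zero elsewhere. For regular $z\in\partial K$, define
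$$\Delta(z):=\mathbb E\big|\det\big(U_z(X_1),\dots,U_z(X_d)\big)\big|\in(0,\infty],\qquad c(z):=\frac{d+1}{d!}f(z)\Delta(z).$$
We adopt the convention $\infty^{-1/d}=0$.

**Theorem 3.1.** *Under these assumptions, the following hold.*

*(i) For every continuous $\gamma:K\to\mathbb R$,*
$$\lim_{\alpha\to0}\alpha^{-1/d}\,\mathbb E\big[\gamma(X)\mathbf 1_{SD(X)\le\alpha}\big]=\int_{\partial K}\gamma f c^{-1/d}\,d\sigma,$$
*and the integral is finite.*

*(ii) $\Delta(z)<\infty$ if and only if $\mathbb E\|U_z(X)\|<\infty$.*

*(iii) For small $\alpha$, $F_{SD(X)}(\alpha)\ge C^{-1}\alpha^{1/d}/\log(1/\alpha)$.*

Suppose that $\mathbb E[Y\mid X]=\gamma(X)$ with $\gamma$ continuous on $K$, and that $\sigma(\Delta<\infty)>0$. Then (i) gives
$$\lim_{\alpha\to0}\mathrm{CCTE}_{SD,\alpha}(Y,X)=\frac{\int_{\partial K}\gamma f^{1-1/d}\Delta^{-1/d}\,d\sigma}{\int_{\partial K}f^{1-1/d}\Delta^{-1/d}\,d\sigma}.$$
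By (iii), $F_{SD(X)}$ has no finite derivative at zero. So Assumption (H0)(ii) of [2], which is verified there for $d=1$, fails for all these laws when $d\ge2$.

### 3.2. The isoperimetric inequality

Let $X$ now be uniform on $K$, and write $F_K:=F_{SD(X)}$. Theorem 3.1 gives
$$\Sigma(K):=\lim_{\alpha\to0}\frac{F_K(\alpha)}{\alpha^{1/d}}=\Big(\frac{d!}{d+1}\Big)^{1/d}|K|^{-n/d}\int_{\partial K}\Delta^{-1/d}\,d\sigma.\tag{3.1}$$
Since $SD$ is affine invariant, so is $\Sigma$. Put
$$\Delta_d:=\frac{\Gamma(\frac d2)^{d+1}\,\Gamma(\frac{d^2+1}2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)^d\,\Gamma(\frac{d^2}2)},\qquad \Sigma_d:=d\Big(\frac{d!\,\kappa_d}{(d+1)\Delta_d}\Big)^{1/d}.$$

**Theorem 3.2.** *For every $d\ge2$ and every convex body $K\subset\mathbb R^d$,*
$$\Sigma(K)\le\Sigma_d,$$
*with equality if and only if $K$ is an ellipsoid.*

**Corollary 3.3.** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge2$.*

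*(i) If $K$ is not an ellipsoid, there is $\alpha_0(K)>0$ such that $F_K(\alpha)<F_B(\alpha)$ for $0<\alpha<\alpha_0(K)$. In particular, $F_K=F_B$ only for ellipsoids.*

*(ii) Take $M$ independent simplices, each with independent uniform vertices in $K$. As $M\to\infty$, the expected fraction of $K$ that they leave uncovered is*
$$\big(\Gamma(1+1/d)\,\Sigma(K)+o(1)\big)M^{-1/d}.$$
*The coefficient is maximal exactly at ellipsoids.*

## 4. Examples

**Example 4.1 (Ellipsoids).** We have $\Delta_2=3/\pi$ and $\Delta_3=8\pi/35$. The optimal constants in dimensions two and three are therefore
$$\Sigma_2=\frac{2\sqrt2\,\pi}{3}\approx2.96,\qquad\Sigma_3=3\Big(\frac{35}4\Big)^{1/3}\approx6.18 .$$

**Example 4.2 (Curved bodies and polytopes).** If $K$ lies in a ball whose boundary passes through $z$, then $\|U_z\|\le CH_z^{-1/2}$. This is integrable, because $H_z(X)$ has a bounded density. Hence $\Sigma(K)>0$ when $\partial K$ is $C^2$ with positive curvature.

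If $z$ lies in the relative interior of a facet, then $\mathbb E\|U_z(X)\|=\infty$. Hence $\Sigma$ vanishes on polytopes.

**Example 4.3 (Zero affine surface area).** Let $\psi$ be the distribution function of a random number in $[0,1]$ whose binary digits are independent Bernoulli$(1/3)$ variables. It is continuous and singular, and $|\psi(s)-\psi(t)|\ge C^{-1}|s-t|^\beta$ with $\beta=\log_23$. Let $K\subset\mathbb R^2$ be the convex hull of the graph of $t\mapsto\int_0^t\psi$. Its curvature vanishes almost everywhere, so its affine surface area is zero.

Let $z$ be the point of the graph with abscissa $t\in(0,1)$. If $x\in K$ has abscissa $s$ and lies at height $v$ above the graph, then
$$H_z(x)\ge C^{-1}(v+|s-t|^{1+\beta}),\qquad\|x-z\|\le v+2|s-t|.$$
Thus $\|U_z\|\le CH_z^{-\beta/(1+\beta)}$ is integrable, and $\Sigma(K)>0$. In particular, $\Sigma$ is not bounded by any multiple of a positive power of the normalized affine surface area.

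## 5. Conclusion

Among uniform laws on convex bodies, ellipsoids give asymptotically the largest probability to simplicial risk regions of low level. The comparison is not uniform, since the level $\alpha_0$ in Corollary 3.3 depends on $K$. For polytopes, Theorem 3.1 determines the order of $F_K$ only up to a logarithmic factor. We have not studied the stability of Theorem 3.2.

## 6. Proofs

**Proof of Theorem 3.1.** Assume $0\in\operatorname{int}K$. For fixed $x$, the barycentric coordinates of $x$ with respect to $X_0,\dots,X_d$ are almost surely distinct. They are nonnegative, with the largest at $X_0$, exactly when $X_0=x-\sum_{i=1}^dt_i(X_i-x)$ for some $t\in[0,1]^d$. By symmetry,
$$SD(x)=(d+1)\,\mathbb E\Big[|\det(X_i-x)_{i=1}^d|\int_{[0,1]^d}f\Big(x-\sum_it_i(X_i-x)\Big)dt\Big].\tag{6.1}$$

Fix a regular $z$, and write $H_i:=H_z(X_i)$ and $U_i:=U_z(X_i)$. Hadamard's inequality gives $\Delta(z)\le(\mathbb E\|U_1\|)^d$. Conversely, $\|U_i\|\ge1$, and
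$$v\mapsto\mathbb E\big|\det\big(v,U_2/\|U_2\|,\dots,U_d/\|U_d\|\big)\big|$$
is a norm on $\mathbb R^d$. So $\Delta(z)\ge C^{-1}\mathbb E\|U_1\|$, which proves (ii).

Put $u:=-z/\langle z,\nu(z)\rangle$ and $x_\delta:=z+\delta u$, so that $H_z(x_\delta)=\delta$. Substituting $t=\delta s$ in (6.1),
$$\frac{SD(x_\delta)}{\delta^d}=(d+1)\,\mathbb E\big[|\det(X_i-x_\delta)_i|\,I_\delta\big],\qquad I_\delta:=\int_{[0,1/\delta]^d}f\Big(x_\delta-\delta\sum_is_i(X_i-x_\delta)\Big)ds.$$
Since $H_z\ge0$ on $K$, the integrand vanishes unless $\sum s_iH_i\le1+\delta\sum s_i\le d+1$. Consequently
$$I_\delta\le C\prod_i\frac1{\max(H_i,\delta)},\tag{6.2}$$
with $C$ independent of $z$. The tangent cone of $K$ at $z$ is a half-space, so bounded convergence gives, almost surely,
$$I_\delta\to f(z)\,\Big|\Big\{s\ge0:\sum_i s_iH_i<1\Big\}\Big|=\frac{f(z)}{d!\prod_iH_i}.$$
By multilinearity of the determinant and (6.2),
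$$|\det(X_i-x_\delta)_i|\,I_\delta\le C\Big(|\det(U_i)_i|+\|u\|\sum_j\prod_{i\ne j}\|U_i\|\Big).$$
We use dominated convergence and (ii) if $\Delta(z)<\infty$, and Fatou's lemma otherwise. In both cases,
$$\delta^{-d}SD(x_\delta)\to c(z).\tag{6.3}$$

Choose $\rho>0$ with $\rho B\subset K$. For $s\in[0,1)$, $K$ contains the ball of radius $(1-s)\rho$ about $sz$. Also, $x\mapsto\mathbb E|\det(X_i-x)_i|$ is continuous and positive on $K$. Restricting (6.1) to $t_i\le(1-s)\rho/(d\operatorname{diam}K)$ therefore gives
$$SD(sz)\ge C^{-1}(1-s)^d\quad\text{uniformly in }z.\tag{6.4}$$

In cone coordinates,
$$\mathbb E\big[\gamma(X)\mathbf 1_{SD(X)\le\alpha}\big]=\int_{\partial K}\langle z,\nu(z)\rangle\int_0^1(\gamma f)(sz)\,\mathbf 1_{SD(sz)\le\alpha}\,s^{n}\,ds\,d\sigma(z).$$
Set $1-s=\alpha^{1/d}\tau$. By (6.4), the indicator vanishes for $\tau>C$. By (6.3), it converges almost everywhere to the indicator of $\tau\langle z,\nu(z)\rangle<c(z)^{-1/d}$. Dominated convergence proves (i).

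Finally, the densities of $H_z(X)$ are bounded uniformly in $z$. So (6.2) gives $SD(x_\delta)\le C(\delta\log(1/\delta))^d$ for small $\delta$, uniformly in $z$. Inserting this in the last display proves (iii). □

We now prepare the proof of Theorem 3.2. By affine invariance, we assume that $|K|=\kappa_d$ and that the centroid of $K$ is the origin. For $y\in(-1,1)$, let
$$\mu(y):=\frac{\kappa_n}{\kappa_d}(1-y^2)^{n/2},\qquad p(y):=\int_{-1}^y\mu,\qquad\eta(y):=p(y)\log\frac1{p(y)}.$$
Thus $\mu$ is the density of a coordinate of a uniform point of $B$. Define
$$Z_y=Z_y(K):=\big\{\mathbb E[X\chi(X)]:\ 0\le\chi\le1,\ \mathbb E\chi(X)=p(y)\big\}.$$
This convex body is a dilate of a zonoid region [7, 9, 13], and
$$h_{Z_y}(u)=p(y)\,\mathrm{CTE}_{p(y)}(\langle X,u\rangle)>0\qquad(u\neq0).$$
Replacing $\chi$ by $1-\chi$ shows that $Z_{-y}=-Z_y$. For the ball, $Z_y(B)=\zeta(y)B$ for an even function $\zeta$. We measure how far $K$ is from being an ellipsoid by the continuous function
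$$e(y):=V_1(K,Z_y)-\kappa_d\,\zeta(y).$$
The proof uses Lemmas 6.1 and 6.2 below, together with the weight $m$ defined in (A.1).

**Proof of Theorem 3.2.** Proposition A.1 and (3.1) give $\Sigma(B)=\Sigma_d$.

*Step 1: reduction to the deficits $e(y)$.* Let $T_z(y)$ be the quantile of order $p(y)$ of $H_z(X)$, and put
$$G_z(y):=\int_{-1}^yT_z\mu=p(y)h_K(\nu(z))-h_{Z_y}(\nu(z))\ge0.$$
For the ball this function is $G^0:=p-\zeta$. In general,
$$\int_{\partial K}G_z(y)\,d\sigma(z)=d\big(\kappa_dG^0(y)-e(y)\big),\tag{6.5}$$
and this remains true at $y=1$ with $e(1)=0$.

By Proposition A.2, $m'$ is bounded above. Writing $m(y)=m(1)-\int_y^1m'$, we obtain from Lemma 6.1 that
$$\Big(\frac{\Delta_d}{\Delta(z)}\Big)^{1/d}\le m(1)G_z(1)-\int_{-1}^1m'G_z .$$
For the ball both sides equal $1$, so $\int|m'|G^0<\infty$. Also $0\le e\le\kappa_dG^0$, by Lemma 6.2(i) and (6.5). We may therefore integrate over $\partial K$, which gives
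$$\frac{\Sigma(K)}{\Sigma_d}\le1+\frac1{\kappa_d}\int_{-1}^1m'e .\tag{6.6}$$

*Step 2: the integral in (6.6) is negative unless $e\equiv0$.* For $d\le5$ this holds because $m'<0$.

For $d\ge6$, Proposition A.2 gives $m'\le Cw$, where $w(y)=(y-y_*)\omega(y)$, with $\omega\ge\omega_0>0$ and $y_*\in(\frac12,1)$. Put
$$\lambda:=\min_{0\le s\le y_*}\frac{e(s)+e(-s)}{\eta(s)+\eta(-s)}.$$
By Lemma 6.2(ii), $e(y)\le7e(-y)+4n\lambda\,\eta(-y)$ for $y>y_*$. Proposition A.3 then yields
$$\begin{aligned}\int_{y_*}^1we&\le\frac79\int_{-1}^{-y_*}|w|e+0.92\,\lambda\,\omega_0\int_0^{y_*}(y_*-s)\big(\eta(s)+\eta(-s)\big)ds\\&\le\frac79\int_{-1}^{-y_*}|w|e+0.92\int_{-y_*}^{y_*}|w|e\ \le\ 0.92\int_{-1}^{y_*}|w|e .\end{aligned}$$
As $w<0$ on $(-1,y_*)$, it follows that $\int_{-1}^1we<0$ unless $e\equiv0$. This proves the inequality in every dimension.

*Step 3: equality.* If $\Sigma(K)=\Sigma_d$, then $e\equiv0$. By Lemma 6.2(i), each $Z_y$ is a translate of $\zeta(y)K$. Since $Z_0=-Z_0$, the body $K$ has a center of symmetry, which must be its centroid $0$. Every $Z_y$ is then symmetric about $0$, and so $Z_y=\zeta(y)K$.

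Differentiating $h_{Z_y}(u)=\zeta(y)h_K(u)$ in $y$ shows that $\langle X,u\rangle/h_K(u)$ has the same quantiles for all $u\ne0$. Hence $h_K(u)^2$ is a constant multiple of the quadratic form $\mathbb E\langle X,u\rangle^2$, and $K$ is an ellipsoid. □

**Lemma 6.1.** *For every regular $z\in\partial K$,*
$$\Big(\frac{\Delta_d}{\Delta(z)}\Big)^{1/d}\le\int_{-1}^1T_z\,m\,\mu ,$$
*with equality if $K=B$.*

*Proof.* Write $T=T_z$, and let $s(t)$ be the $n$-dimensional volume of $K\cap\{H_z=t\}$. The function $T$ is bounded and $C^1$ on $(-1,1)$. It satisfies $T(-1+)=0$ and $s(T)T'=\kappa_n(1-y^2)^{n/2}$.

In orthonormal coordinates with first axis $-\nu(z)$, write $U_z(X)=(1,V)$. Given $H_z(X)=T(y)$, the vector $V$ is uniform on a convex body in $\mathbb R^n$ of volume $s(T)/T^n=:\kappa_nr(y)^n$. For $K=B$ we have $T=1+y$, and the corresponding radius is $r_0(y):=\sqrt{(1-y)/(1+y)}$.

We apply the arithmetic–geometric mean inequality, as in the transport proof of the Brunn–Minkowski inequality:
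$$\Big(\frac{r_0}{r}\Big)^{n/d}=\Big[T'\Big(\frac T{1+y}\Big)^n\Big]^{1/d}\le A(y):=\frac1d\Big(T'+\frac{nT}{1+y}\Big).\tag{6.7}$$

*Symmetrization.* Let $B_1,\dots,B_d$ be independent and uniform on the unit ball of $\mathbb R^n$. For $\mathbf r\in(0,\infty)^d$, put
$$W(\mathbf r):=\mathbb E\big|\det\big((1,r_iB_i)\big)_i\big|.$$
If $V_1,\dots,V_d$ are independent and uniform on convex bodies of volumes $\kappa_nr_i^n$, then $\mathbb E|\det((1,V_i))_i|\ge W(\mathbf r)$.

This is the classical Blaschke–Groemer argument [4, 15]. Slide the chords of all the bodies in a common direction, multiplying the heights of their midpoints by $t\in[-1,1]$. The determinant is affine in $t$, so its expected absolute value is convex in $t$. By reflection it is also even. Simultaneous Steiner symmetrization therefore does not increase it, and a suitable sequence of such symmetrizations takes all the bodies to centered balls in the limit.

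Let $\xi_1,\dots,\xi_d$ be independent with density $\mu$, and set $\mathbf r:=(r(\xi_i))_i$ and $\mathbf r^0:=(r_0(\xi_i))_i$. Conditioning on the heights gives
$$\Delta(z)\ge\mathbb EW(\mathbf r),\qquad\Delta_d=\mathbb EW(\mathbf r^0).$$

*Linearization.* We have $W(\mathbf r)=r_1\cdots r_d\,\|(1/r_i)_i\|_*$, where $\|x\|_*:=\mathbb E|\det((x_i,B_i))_i|$. This norm is invariant under sign changes of the coordinates. It is differentiable away from $0$, because the determinant is then almost surely nonzero.

At $x^0=(1/r_i^0)_i$, the numbers $b_i:=x_i^0\,\partial_i\|x^0\|_*/\|x^0\|_*$ are thus nonnegative and sum to $1$. For $x$ with positive entries, convexity gives
$$\frac{\|x\|_*}{\|x^0\|_*}\ge\sum_ib_i\frac{x_i}{x_i^0}\ge\prod_i\Big(\frac{x_i}{x_i^0}\Big)^{b_i}.$$
Put $a_i:=1-b_i=r_i^0\,\partial_iW(\mathbf r^0)/W(\mathbf r^0)$. Then $0\le a_i\le1$ and $\sum a_i=n$. With (6.7),
$$\Big(\frac{W(\mathbf r^0)}{W(\mathbf r)}\Big)^{1/d}\le\prod_i\Big(\frac{r_i^0}{r_i}\Big)^{a_i/d}\le\prod_iA(\xi_i)^{a_i/n}\le\sum_i\frac{a_i}nA(\xi_i).$$
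Apply Jensen's inequality to $t\mapsto t^{-1/d}$ under the probability measure with density $W(\mathbf r^0)/\Delta_d$. By symmetry in the indices,
$$\Big(\frac{\Delta_d}{\Delta(z)}\Big)^{1/d}\le\frac1{n\Delta_d}\int_{-1}^1\Big(T'+\frac{nT}{1+y}\Big)g(r_0)\,\mu\,dy,\tag{6.8}$$
where $g(t):=t\Phi'(t)$ and $\Phi(t):=\mathbb EW(t,r_2^0,\dots,r_d^0)$. The bound $0\le r_1\partial_1W\le W$ justifies differentiation under the expectation.

*Integration by parts.* With $\varphi$ as in Appendix A, $\Phi(t)=nt^{-n}\int_0^t\varphi(v)v^{n-1}dv$. Hence
$$g=n(\varphi-\Phi),\qquad ng+tg'=nt\varphi'.$$
Since $\varphi$ is Lipschitz, $0\le g(t)\le Ct$. So $T\,g(r_0)\,\mu$ tends to $0$ at both endpoints. Using $r_0'/r_0=-1/(1-y^2)$ and $\mu'/\mu=-ny/(1-y^2)$, we find
$$\frac{n\,g(r_0)\mu}{1+y}-\big(g(r_0)\mu\big)'=\frac{ng(r_0)+r_0g'(r_0)}{1-y^2}\,\mu=n\Delta_d\,m\,\mu .$$
Thus the right side of (6.8) equals $\int Tm\mu$. For $K=B$, every step is an equality. □

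**Lemma 6.2.** *(i) We have $|Z_y|\ge\kappa_d\zeta(y)^d$ and $e(y)\ge0$. If $e(y)=0$, then $Z_y$ is a translate of $\zeta(y)K$.*

*(ii) If $d\ge3$ and $0\le s\le y<1$, then*
$$e(y)\le7e(-y)+4n\,\eta(-y)\,\frac{e(s)+e(-s)}{\eta(s)+\eta(-s)}.$$

*Proof.* (i) The volume bound is a limiting case of the inequalities of Paouris and Pivovarov [15]. Here is a direct argument.

Let $K^*$ be the Steiner symmetral of $K$ in the last coordinate, and let $\ell(x')$ be the height of the midpoint of the chord of $K$ over $x'$. The two maps $(x',t)\mapsto(x',\ell(x')\pm t)$ send $K^*$ onto $K$ and preserve measure. Transporting $\chi$ by these maps turns a point $(a',a)\in Z_y(K^*)$ into two points $(a',a_0\pm a)\in Z_y(K)$. So $Z_y(K^*)$ lies in the Steiner symmetral of $Z_y(K)$, and $|Z_y(K^*)|\le|Z_y(K)|$.

Iterating towards $B$, and using the continuity of $K\mapsto Z_y(K)$, gives the volume bound. The other assertions follow from (2.1).

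(ii) We first show that
$$Z_t/\eta(t)\subset Z_{t'}/\eta(t')\qquad(t\le t').\tag{6.9}$$
Fix $u\ne0$, and define $Q$ by $\mathbb P(\langle X,u\rangle>Q(\tau))=\exp(-\tau)$. The survival function of $\langle X,u\rangle$ is log-concave, so $Q$ is concave. Hence
$$\mathrm{CTE}_{\exp(-\tau)}(\langle X,u\rangle)=\int_0^\infty Q(\tau+v)\exp(-v)\,dv$$
is concave in $\tau$. It vanishes at $\tau=0$, because $X$ is centered. Its ratio to $\tau$ is therefore nonincreasing, which is (6.9).

Now put
$$\theta:=\frac{4n\,\eta(-y)}{\eta(s)+\eta(-s)},\qquad L:=Z_{-y},\qquad S:=\theta(Z_s+Z_{-s}).$$
Then $-L=Z_y$ and $S=-S$, and (6.9) gives $4nL\subset S$. By (i) and the Brunn–Minkowski inequality,
$$|S|^{1/d}\ge2\theta\zeta(s)\kappa_d^{1/d},\qquad|L|^{1/d}\ge\zeta(y)\kappa_d^{1/d}.$$
Lemma 6.3 now yields $\theta(e(s)+e(-s))+7e(-y)-e(y)\ge0$. □

**Lemma 6.3.** *Let $d\ge3$, and let $K,L,S\subset\mathbb R^d$ be any convex bodies with $0\in L$, $S=-S$ and $4nL\subset S$. Then*
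$$V_1(K,S)+7V_1(K,L)-V_1(K,-L)\ge|K|^{n/d}\big(|S|^{1/d}+6|L|^{1/d}\big).$$

*Proof.* Put $R:=4n$. Consider the parallel bodies
$$S_t:=S+tL\quad(t\ge0),\qquad S_t:=\{x:x+|t|L\subset S\}\quad(-R<t<0).$$
Let $v(t):=|S_t|$ and $a(t):=V_1(S_t,L)$. The variational formula for Wulff shapes [16, Section 7.5] gives $v'(t)=d\,a(t)$.

We begin with a classical monotonicity property of parallel bodies (see Hadwiger [5] and Diskant [3]). For $s<t$ we have $S_s+(t-s)L\subset S_t$, so (2.2) gives
$$a(t)^{1/n}\ge a(s)^{1/n}+(t-s)|L|^{1/n}.$$
The increasing function $a^{d/n}$ thus has derivative at least $d\,a\,|L|^{1/n}$ almost everywhere. Hence $a^{d/n}-|L|^{1/n}v$ is nondecreasing. In terms of the isoperimetric ratio $\iota:=a/(v^{n/d}|L|^{1/d})\ge1$, this says that $v\,(\iota^{d/n}-1)$ is nondecreasing.

Since $RL\subset S$, we have $S_t\subset(1+t/R)S$ for $t\ge0$, and the reverse inclusion for $t\le0$. Hence
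$$\iota(t)^{d/n}-1\ge(1+t/R)^{-d}\big(\iota(0)^{d/n}-1\big)\qquad(t\ge0),$$
and the reverse inequality holds for $t\le0$. The function $x\mapsto(1+x)^{n/d}-1$ is concave, increasing and zero at $0$. Both inequalities therefore remain true with $\iota-1$ in place of $\iota^{d/n}-1$.

Integrating $(v^{1/d})'=|L|^{1/d}\iota$, we obtain for every $t>-R$
$$|S_t|^{1/d}\ge|S|^{1/d}+t|L|^{1/d}+4|L|^{1/d}\big(\iota(0)-1\big)\big(1-(1+t/R)^{-n}\big).$$
As $n\ge2$, Bernoulli's inequality gives $(1+14/R)^{-n}\le2/9$ and $(1-2/R)^{-n}\le16/9$. Adding the cases $t=14$ and $t=-2$,
$$|S_{14}|^{1/d}+|S_{-2}|^{1/d}\ge2|S|^{1/d}+12|L|^{1/d}.$$
Finally, the symmetry of $S$ gives $(-S_{-2})+2(-L)\subset S$. So (2.1) implies
$$V_1(K,S)-2V_1(K,-L)\ge|K|^{n/d}|S_{-2}|^{1/d},\qquad V_1(K,S)+14V_1(K,L)\ge|K|^{n/d}|S_{14}|^{1/d}.$$
Averaging these two inequalities proves the lemma. □

**Proof of Corollary 3.3.** Part (i) follows from (3.1) and Theorem 3.2. In (ii), the expected uncovered fraction is
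$$\mathbb E(1-SD(X))^M=\int_0^M(1-t/M)^{M-1}F_K(t/M)\,dt.$$
Since $F_K(\alpha)\le C\alpha^{1/d}$, the claim follows by dominated convergence. □

## Appendix A. Some computations for the ball

For $K=B$, write $U_z(X)=(1,V)$ as above. The point $z+t(1,v)$ lies in $B$ exactly when $0\le t\le2/(1+\|v\|^2)$. So $V$ has density proportional to $(1+\|v\|^2)^{-d}$ on $\mathbb R^n$.

Let $V_1,\dots,V_d$ be independent copies of $V$. For any unit vector $u\in\mathbb R^n$, put
$$\varphi(r):=\mathbb E\big|\det\big((1,ru),(1,V_2),\dots,(1,V_d)\big)\big|.$$
This function is Lipschitz because $\mathbb E\|V\|<\infty$. The weight used in Section 6 is
$$m(y):=\frac{r_0\,\varphi'(r_0)}{\Delta_d\,(1-y^2)},\qquad r_0=\sqrt{\frac{1-y}{1+y}}.\tag{A.1}$$
We set $N:=d+1$. The first computation is a special case of a formula of Miles [11].

**Proposition A.1.** *For $K=B$, $\Delta(z)=\Delta_d$.*

*Proof.* Write $V_i=G_i/\chi_i$, where the $G_i$ are standard Gaussian in $\mathbb R^n$, the $\chi_i$ are chi variables with $d+1$ degrees of freedom, and all are independent. Conditioning on $\chi=(\chi_i)_i$ and using rotation invariance,
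$$\Delta(z)=\frac{2^{n/2}\Gamma(d/2)}{\sqrt\pi}\;\mathbb E\frac{\|\chi\|}{\prod_i\chi_i}.$$
The first factor is the mean absolute determinant of an $n\times n$ Gaussian matrix.

The variable $\|\chi\|$ is chi with $d(d+1)$ degrees of freedom, and it is independent of $\chi/\|\chi\|$. Therefore
$$\mathbb E\frac{\|\chi\|}{\prod_i\chi_i}=\frac{\mathbb E\|\chi\|^{1-d}}{\mathbb E\|\chi\|^{-d}}\big(\mathbb E\chi_1^{-1}\big)^d=\frac{\sqrt2\,\Gamma(\frac{d^2+1}2)}{\Gamma(\frac{d^2}2)}\Big(\frac{\Gamma(\frac d2)}{\sqrt2\,\Gamma(\frac{d+1}2)}\Big)^d.\qquad\square$$

For $d\ge6$, define
$$b:=\frac{N+2}N,\qquad y_*:=\frac{3b-1}4=\frac{N+3}{2N},$$
$$\omega(y):=(1+y)^{-5/2}(b-y)^{-3/2},\qquad w(y):=(y-y_*)\,\omega(y),\qquad\omega_0:=\min_{(-1,b)}\omega .$$

**Proposition A.2.** *The function $m$ is positive and smooth on $(-1,1]$. If $d\le5$, then $m'<0$. If $d\ge6$, then $m'\le Cw$ for some $C>0$.*

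*Proof.* Up to a constant, the determinant defining $\varphi$ is the $(n-1)$-volume of $\operatorname{conv}(V_2,\dots,V_d)$ times the distance from $ru$ to its affine hull. We disintegrate over this hyperplane by the affine Blaschke–Petkantschin formula [17, Theorem 7.2.7], whose Jacobian is a constant times the same volume. A hyperplane at distance $t$ from the origin receives a weight proportional to
$$\int_{(\mathbb R^{n-1})^n}\operatorname{vol}_{n-1}\big(\operatorname{conv}(x_1,\dots,x_n)\big)^2\prod_{i=1}^n(1+t^2+\|x_i\|^2)^{-d}\,dx=C(1+t^2)^{-k}.$$
By scaling,
$$k=nd-\frac{n(n-1)}2-(n-1)=\frac{d^2-d+2}2 .$$
For $n=1$ this weight is simply the density of $V$.

Hence $\varphi(r)=C\,\mathbb E\int_{\mathbb R}|r\vartheta-t|(1+t^2)^{-k}dt$, where $\vartheta$ is a coordinate of a uniform point of $S^{n-1}$. We differentiate, and use that $\mathbb E[|\vartheta|\mathbf 1_{|\vartheta|>t}]$ is proportional to $(1-t^2)^{(n-1)/2}$ on $(0,1)$. This gives
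$$\frac{\varphi'(r)}r=C\int_0^1(1+r^2t^2)^{-k}(1-t^2)^{(n-1)/2}dt.$$
By Euler's integral, the right side is a constant multiple of $\Psi(r^2)$, where $\Psi(x):={}_2F_1(k,\frac12;\frac N2;-x)$. Thus
$$m(y)=C\,\frac{\Psi(x)}{(1+y)^2}=\frac C4(1+x)^2\Psi(x),\qquad x=\frac{1-y}{1+y}.$$
This proves positivity and smoothness.

The hypergeometric equation shows that $q:=-\Psi'/\Psi$ satisfies $q(0)=k/N$ and
$$x(1+x)q'=x(1+x)q^2-\Big(\frac N2+\Big(k+\frac32\Big)x\Big)q+\frac k2 .$$
We compare $q$ with an explicit function $\bar q$. If $q(0)<\bar q(0)$, and if $q'<\bar q'$ at every $x>0$ where $q=\bar q$, then $q<\bar q$ on $[0,\infty)$.

*Case $d\le5$.* Here $2\le k<2N$. Take $\bar q:=2/(1+x)$. Then $q(0)<\bar q(0)$, and where $q=\bar q$,
$$x(1+x)^2(q'-\bar q')=\Big(3-\frac{3k}2\Big)x+\frac k2-N<0 .$$
So $(1+x)^2\Psi(x)$ has positive derivative. Since $x$ decreases with $y$, we get $m'<0$.

*Case $d\ge6$.* Here $q(0)>2$, so $m'(1)>0$. Take $\bar q:=1/(2(x+a))$ with $a:=1/(d+2)$. We have $2ka<N$ and $(2k-3)a\le N-3$. Hence $q(0)<\bar q(0)$, and where $q=\bar q$,
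$$4x(1+x)(x+a)^2(q'-\bar q')=\big((2k-3)a-(N-3)\big)x+a(2ka-N)<0 .$$
So $(x+a)^{1/2}\Psi(x)$ increases with $x$.

Since $x+a=(1-a)(b-y)/(1+y)$, we can write $m=\rho\,\tilde m$, where $\rho$ is positive and decreasing in $y$, and $\tilde m:=(1+y)^{-3/2}(b-y)^{-1/2}$. Now $\tilde m'=2w$, and $w$ has the sign of $y-y_*$. Therefore $m'\le2\rho w\le2\rho(y_*)w$. □

**Proposition A.3.** *Let $d\ge6$. Then $|w(-y)|\ge9w(y)$ for $y_*<y<1$. Moreover $4nI\le0.92\,J$, where*
$$I:=\int_{y_*}^1w(y)\,\eta(-y)\,dy,\qquad J:=\omega_0\int_0^{y_*}(y_*-s)\big(\eta(s)+\eta(-s)\big)ds .$$

*Proof.* We have $\frac{b-y}{b+y}\ge\frac{1-y}{1+y}$ and $\frac12<y_*<y<1$. Hence
$$\frac{|w(-y)|}{w(y)}\ge\frac{y+y_*}{y-y_*}\cdot\frac{1+y}{1-y}\ge9 .$$

*Upper bound for $I$.* The inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ gives $\mu(0)\le\sqrt{N/(2\pi)}$. So for $y>0$,
$$p(-y)\le\frac1y\int_y^1t\mu(t)\,dt\le\frac{(1-y^2)^{N/2}}{y\sqrt{2\pi N}} .$$
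We have $1-y_*^2=\frac34(1-\frac2N-\frac3{N^2})$ and $N\ge7$. Therefore
$$(1-y_*^2)^{N/2}\le\exp\Big(-\frac N2\log\frac43-1-\frac3{2N}\Big)\le0.11,\qquad y_*\sqrt{2\pi N}\ge4.7 .$$
By monotonicity in $N$, both numerical bounds need only be checked at $N=7$.

For $y\ge y_*$, set $v:=\log\frac{1-y_*^2}{1-y^2}$. Then
$$p(-y)\le\frac{\exp(-Nv/2)}{40},\qquad y-y_*\le\frac{1-y_*^2}{2y_*}\,v,\qquad\frac{dy}{dv}\le\frac{1-y_*^2}{2y_*}\exp(-v).$$
Also $\omega(y)\le\omega(y_*)\exp(3v/2)$, because $\omega(y)(1-y^2)^{3/2}$ is decreasing. As $t\log(1/t)$ increases on $(0,1/40]$,
$$\begin{aligned}I&\le\frac{\omega(y_*)(1-y_*^2)^2}{160\,y_*^2}\int_0^\infty v\exp\Big(-\frac d2v\Big)\Big(\log40+\frac N2v\Big)dv\\&=\frac{\omega(y_*)(1-y_*^2)^2}{y_*^2d^2}\cdot\frac{\log40+2N/d}{40}\ \le\ 0.151\,\frac{\omega(y_*)(1-y_*^2)^2}{y_*^2d^2}.\end{aligned}$$

*Lower bound for $J$.* Put $\ell:=\sqrt{\pi/(2N)}$. Then $\ell/y_*=\sqrt{2\pi N}/(N+3)\le2/3$. For $s\ge0$, the number $t:=p(s)-p(-s)$ is at most $2s\mu(0)\le s/\ell$. Moreover,
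$$\eta(s)+\eta(-s)=\log2-\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\ge(1-t^2)\log2 .$$
Therefore
$$J\ge\omega_0\log2\int_0^\ell(y_*-s)\Big(1-\frac{s^2}{\ell^2}\Big)ds\ge\frac{\log2}2\,\omega_0\,y_*\,\ell\ge0.434\,\frac{\omega_0\,y_*}{\sqrt N}.$$

*Comparison.* The minimum of $\omega$ is attained at $1+y=\frac58(1+b)$, while $1+y_*=\frac34(1+b)$. So
$$\omega(y_*)/\omega_0=(5/6)^{5/2}(3/2)^{3/2}\le1.17 .$$
Using $n/d^2\le1/N$, we obtain
$$\frac{4nI}J\le1.63\,\frac{(1-y_*^2)^2}{y_*^3\sqrt N}.$$
Finally, $(N+1)^2\le N(N+3)$ and $\frac{N-3}{N+3}\le\exp(-6/N)$. Hence
$$\frac{(1-y_*^2)^2}{y_*^3\sqrt N}=\frac92\,\frac{(N-3)^2(N+1)^2}{N^{3/2}(N+3)^3}\le\frac92\,\frac{\exp(-12/N)}{\sqrt N}\le\frac92\,\frac{\exp(-1/2)}{\sqrt{24}}\le0.56 .$$
Since $1.63\times0.56<0.92$, the proof is complete. □

## References

[1] S. Armaut, R. Diel, T. Laloë. Depth level set estimation and associated risk measures. *Electron. J. Stat.* 16 (2022).

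[2] S. Armaut, R. Diel, T. Laloë. On some depth-based risk measurement for high risks. Preprint.

[3] V. I. Diskant. A generalization of Bonnesen's inequalities. *Soviet Math. Dokl.* 14 (1973).

[4] H. Groemer. On some mean values associated with a randomly selected simplex in a convex set. *Pacific J. Math.* 45 (1973).

[5] H. Hadwiger. *Vorlesungen über Inhalt, Oberfläche und Isoperimetrie.* Springer, 1957.

[6] S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

[7] H. Huang, B. A. Slomka, E. M. Werner. Ulam floating bodies. arXiv:1803.08224.

[8] E. J. Ionaşcu. Random triangles in planar regions containing a fixed point. arXiv:1612.08619.

[9] G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.* 25 (1997).

[10] R. Y. Liu. On a notion of data depth based on random simplices. *Ann. Statist.* 18 (1990).

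[11] R. E. Miles. Isotropic random simplices. *Adv. Appl. Probab.* 3 (1971).

[12] I. Molchanov, S. Nagy. Depth based on translates of a convex body: geometry, floating bodies, and empirical theory. arXiv:2610.26108.

[13] I. Molchanov, R. Turin. Convex bodies generated by sublinear expectations of random vectors. arXiv:2006.02186.

[14] S. Nagy, C. Schütt, E. M. Werner. Halfspace depth and floating body. *Stat. Surv.* 13 (2019). arXiv:1809.10925.

[15] G. Paouris, P. Pivovarov. A probabilistic take on isoperimetric-type inequalities. *Adv. Math.* 230 (2012).

[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[17] R. Schneider, W. Weil. *Stochastic and Integral Geometry.* Springer, 2008.

[18] C. Schütt, E. Werner. The convex floating body. *Math. Scand.* 66 (1990).
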